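Claude

*Autonomous unpublished manuscript*

Original Article

# THE MINIMAX RATE FOR A TIME-DEPENDENT DRIFT ON A FIXED HORIZON: LOCAL COMPOSITE QUANTILE ESTIMATION IN DEGENERATE DIFFUSION MODELS

**Abstract:** One path of $dX_t=\beta(t)b(X_t)dt+\sigma(X_t)dW_t$, reflected in a compact interval, is observed at $n$ equally spaced times in a fixed time interval. The functions $b\ge0$ and $\sigma$ are known and continuous. If $\sigma$ stays away from zero, $\beta$ cannot be estimated consistently, so we allow $\sigma$ to vanish. We assume that the scale and speed measures are doubling and that a regularity condition holds at the endpoints. For $\beta$ of known Hölder smoothness $\alpha>1/2$, we determine up to constants the local minimax rate for estimating $\beta$ at a time when the path is at a given state. The rate is given by one explicit formula, and a local polynomial composite quantile estimator attains it.

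For $b=1$ and $\sigma(x)=\sqrt x$ with $0<\beta<1/2$, the rate at a visit to zero is $n^{-\alpha\nu/(2\alpha+\nu)}$, where $\nu=1-2\beta(t)$. For $b=1$ and $\sigma(x)=x^p$ with $0<p<1/2$, consistent estimation at zero is possible exactly when $p\ge1/4$.

**Keywords:** Composite quantile regression, time-dependent drift, degenerate diffusion, minimax rate, Cox–Ingersoll–Ross model.

## 1. Introduction

Composite quantile regression (CQR) originates with Zou and Yuan (2008), and its local polynomial form with Kai, Li and Zou (2010). Li Wei (n.d.) applies it to the model

$$dX_t=\beta(t)b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1.1}$$

with $b$ and $\sigma$ known and continuous. As in the term structure models of Fan, Jiang, Zhang and Zhou (2003), the aim is to recover $\beta(t)$ from a single sampled path. However, the regression errors in Li Wei's formulation have variance equal to the sampling frequency. On a fixed time interval, the asymptotic variance obtained there does not tend to zero. Indeed, if $\sigma$ is bounded away from zero, Girsanov's theorem rules out every consistent estimator.

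Continuity does allow $\sigma$ to vanish, and it vanishes in the square-root and constant elasticity models of interest rates. We ask for which coefficients $\beta$ can then be recovered in finite time, and how fast. Under assumptions (A1)–(A3) below, and for smoothness above $1/2$, we answer both questions.

The closest earlier results concern constant parameters. Cherny and Urusov (2006) and Criens and Urusov (2022) determine when two continuously observed homogeneous diffusions become mutually singular. The integral test in Corollary 3.2 is of their type, but their theory gives no rates for discrete data. The skewness of skew Brownian motion is estimable in finite time at rate $n^{-1/4}$ (Lejay, Mordecki and Torres, 2014; Lejay and Mazzonetto, 2024), by arguments based on its explicit transition density. The high-frequency results of Cheng, Hufnagel and Masuda (2021) and Ning (2026) for the square-root drift keep the path away from zero and let the horizon grow. Our square-root example is related by scaling to critical branching with constant immigration, studied by Wei and Winnicki (1990).

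Here the parameter is a function, no transition density is available in closed form, and the zero set of $\sigma$ may be a fractal. The main step is a bound on the information in one transition that remains finite when the information in the continuous path is infinite.

Section 2 defines the estimator and states the upper bound. Section 3 gives the matching lower bound and examples. Section 4 contains the proofs.

## 2. Local estimation of the time-dependent drift

We observe $X_{t_i}$ for $t_i=i\Delta$, $0\le i\le n$, where $\Delta=1/n$. As in Gobet, Hoffmann and Reiß (2004), the state space is $[0,1]$ with instantaneous reflection. The function $\beta$ takes values in $\Theta=[\theta_-,\theta_+]$, where $\theta_-<\theta_+$. Define

$$G(x)=\int_{1/2}^x\frac{b(y)}{\sigma^2(y)}dy,\qquad S_\theta(dx)=e^{-2\theta G(x)}dx,\qquad m_\theta(dx)=\frac{2e^{2\theta G(x)}}{\sigma^2(x)}dx,$$

and write $G(I)=\int_I dG$. We make the following assumptions, with some constant $M$.

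**(A1)** The functions $b\ge 0$ and $\sigma$ are continuous on $[0,1]$, and $\sigma^{-2}$ is locally integrable on $(0,1)$.

**(A2)** For $\theta\in\Theta$, each measure $\mu\in\{S_\theta,m_\theta\}$ is finite, and $\mu(I)\le M\mu(I')$ for adjacent intervals $I,I'\subset[0,1]$ of equal length.

**(A3)** $G([x,2x])\le M\,G([y,2y])$ for $0<x\le y\le1/4$, and the mirror-image condition holds at $1$.

Fix $\alpha>1/2$ and $L>0$, and put $k=\lceil\alpha\rceil-1$. Let $\mathcal H$ consist of the functions $\beta:[0,1]\to\Theta$ with $|\beta^{(k)}(t)-\beta^{(k)}(t')|\le L|t-t'|^{\alpha-k}$.

When $\sigma$ vanishes, (1.1) may have several solutions, so we specify one. For $\beta\equiv\theta$ we take the reflecting diffusion with scale measure $S_\theta$ and speed measure $m_\theta$, and denote its transition kernel by $P^\theta_u$. For $\beta\in\mathcal H$ we freeze $\beta$ at the left endpoints of the grid of mesh $1/j!$ and let $j\to\infty$. Lemma 4.4 shows that the limit $\mathbb P_\beta$ exists and is a weak solution.

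**The rate.** For an interval $I$, put $T(I)=S_{\theta_-}(I)\,m_{\theta_-}(I)$. This is the order of the time needed to move across $I$. The *$t$-cells* are the maximal dyadic intervals $D\subset[0,1]$ with $T(D)\le t$. They partition $[0,1]$, and $D_t(x)$ denotes the one containing $x$. An unqualified *cell* is a $\Delta$-cell.

For small $t$, let $D^\circ$ be the inner half of $D$ if $D$ is one of the two end cells, and let $D^\circ=D$ otherwise. Define $\omega(D)=G(D^\circ)$.

Fix $x_0\in[0,1]$. A *ball* is a set $B=[x_0-\rho,x_0+\rho]\cap[0,1]$, and $aB$ is the ball of radius $a\rho$. Let $B_h$ be the ball with $T(B_h)=h$. Fix $h_0\le1$ such that $B_{h_0}$ contains neither $0$ nor $1$, except possibly as its centre. Put

$$N_n(h,\theta)=S_\theta(B_h)\sum_{\text{cells }D\text{ meeting }B_h}\frac{\omega(D)^2}{S_\theta(D)},\qquad h_n(\theta)=\sup\{h\le h_0:\ h^{2\alpha}N_n(h,\theta)\le1\}.\tag{2.1}$$

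The quantity $N_n(h,\theta)$ replaces the local sample size $nh$ of ordinary regression.

**The estimator.** Let $\omega_i=\omega(D_\Delta(X_{t_i}))$. The bandwidth $\hat h$ is the first grid time $t$ with $t^{2\alpha}\sum_{t_i<t}\omega_i^2\ge1$.

Form blocks $J_0,\dots,J_k$ of consecutive indices. The first begins at time $\hat h$. Each block ends as soon as its sum of $\omega_i^2$ reaches $\hat h^{-2\alpha}$, and the next begins a time $\hat h$ later.

Fix $q\ge1$ and $\tau_l=l/(q+1)$. Let $Q_l(\theta,x)$ be the $\tau_l$-quantile of $P^\theta_\Delta(x,\cdot)$, with $\theta$ projected onto $\Theta$ if necessary. The weighted CQR score of a function $f$ on block $j$ is

$$\Psi_j(f)=\sum_{i\in J_j}\omega_i\sum_{l=1}^q\Big(\tau_l-\mathbf 1\{X_{t_{i+1}}\le Q_l(f(t_i),X_{t_i})\}\Big).$$

Let $\hat e$ be the least $e\in\{\Delta,2\Delta,\dots\}$ for which some polynomial $f$ of degree at most $k$, with rational coefficients, satisfies

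$$\Psi_j(f+e)\le0\le\Psi_j(f-e),\qquad j=0,\dots,k.\tag{2.2}$$

Let $\hat f$ be the first such polynomial in a fixed enumeration. The estimator $\hat\beta$ is the projection of $\hat f(0)$ onto $\Theta$. If the construction cannot be completed, set $\hat\beta=\theta_-$. The estimator uses $\alpha$, but neither $L$ nor $h_n(\theta)$.

Fix a compact subset $\Theta'$ of the interior of $\Theta$, and define the local classes

$$\mathcal H_n(\theta)=\{\beta\in\mathcal H:\ |\beta(0)-\theta|\le h_n(\theta)^{1/2}\}.$$

**Theorem 2.1** *Assume (A1)–(A3). For every $\delta>0$ there are $K$ and $n_0$ such that, for $n\ge n_0$, $\theta\in\Theta'$ and every starting point $X_0\in D_\Delta(x_0)$,*

$$\sup_{\beta\in\mathcal H_n(\theta)}\mathbb P_\beta\big(|\hat\beta-\beta(0)|>K\,h_n(\theta)^\alpha\big)\le\delta .$$

Time $0$ plays no special role. By Lemma 4.4 and the Markov property, the procedure can be started at any stopping time $t$ of the sample. The bound then applies, with $\theta=\beta(t)$, on the event that $X_t\in D_\Delta(x_0)$, $\beta(t)\in\Theta'$ and $t$ is a fixed distance from the terminal time.

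## 3. Asymptotic relative efficiency

We compare $\hat\beta$ with all estimators, including those that know $\theta$ and $L$. None improves on it by more than a constant factor.

**Theorem 3.1** *Assume (A1)–(A3). There are $c>0$ and $n_0$ such that, for $n\ge n_0$, $\theta\in\Theta'$, $X_0\in D_\Delta(x_0)$ and every estimator $\tilde\beta$,*

$$\sup_{\beta\in\mathcal H_n(\theta)}\mathbb P_\beta\big(|\tilde\beta-\beta(0)|\ge c\,h_n(\theta)^\alpha\big)\ge\tfrac1{10}.$$

**Corollary 3.2** *Assume (A1)–(A3) and let $\theta\in\Theta'$. Then $\beta(0)$ can be estimated consistently, uniformly over $\mathcal H_n(\theta)$, if and only if*

$$\int_U\frac{b^2}{\sigma^4}\,e^{2\theta G}\,dx=\infty\quad\text{for every neighbourhood }U\text{ of }x_0\text{ in }[0,1].$$

We now evaluate (2.1) in examples with $b=1$.

For $\sigma(x)=\sqrt x$, the assumptions hold when $\Theta\subset(0,1/2)$. This is the range in which Feller's condition fails. Take $x_0=0$ and $\nu=1-2\theta$. The cell at $x$ has length of order $\sqrt{\Delta(x+\Delta)}$, so for large $nh$

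$$N_n(h,\theta)\asymp h^\nu\int_0^h(x+\Delta)^{-1-\nu}dx\asymp(nh)^\nu .$$

Next let $\sigma(x)=\operatorname{dist}(x,Z)^p$ with $x_0\in Z$. Here $Z$ is a point, with $d=0$, or a middle-thirds Cantor set inside $(0,1)$, with $d=\log2/\log3$. If $0<2p<1-d$, then

$$S_\theta(I)\asymp|I|,\qquad m_\theta(I)\asymp G(I)\asymp|I|\big(|I|+\operatorname{dist}(I,Z)\big)^{-2p},$$

and the assumptions hold. With $\rho_t=t^{1/(2-2p)}$, we obtain

$$N_n(h,\theta)\asymp\rho_h\int_{B_h}\big(\rho_\Delta+\operatorname{dist}(x,Z)\big)^{-4p}dx .$$

This has order $\rho_h^{1+d}\rho_\Delta^{1-d-4p}$ if $4p>1-d$, and order $\rho_h^{1+d}\log(nh)$ if $4p=1-d$.

**Table 3.1: The local minimax rate $h_n(\theta)^\alpha$ when $b=1$**

| $\sigma(x)$ | Range | Rate |
|---|---|---|
| $\sqrt x$ | $0<\theta<1/2$ | $n^{-\alpha(1-2\theta)/(2\alpha+1-2\theta)}$ |
| $\lvert x-x_0\rvert^p$ | $0\le p<1/4$ | no consistency |
| $\lvert x-x_0\rvert^p$ | $p=1/4$ | $(\log n)^{-3\alpha/(6\alpha+2)}$ |
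| $\lvert x-x_0\rvert^p$ | $1/4<p<1/2$ | $n^{-\alpha(4p-1)/(4\alpha(1-p)+1)}$ |
| $\operatorname{dist}(x,Z)^p$ | $(1-d)/4<p<(1-d)/2$ | $n^{-\alpha(4p+d-1)/(4\alpha(1-p)+1+d)}$ |

In the first row the exponent depends on the value being estimated, and $\hat\beta$ adapts to it. For fixed $\beta$ and $X_0=0$, the upper bound also holds on the half-line with an additional unknown drift $-\kappa(t)X_t$, where $\kappa$ is bounded. The reason is that the laws are equivalent until $X$ reaches $1$, and the proof shows that $\hat\beta$ uses a time window tending to zero in probability.

## 4. Proof of results

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $\theta$ or $\beta$. We take $n$ large, often omit the index $\theta$, and write $u^S=du/dS$. The generator is $\frac{d}{dm}\frac{d}{dS}$, and $p_u$ is the transition density with respect to $m$. We use the classical formulas for Green functions and hitting times (Itô and McKean, 1965).

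We begin with the geometry of cells. By (A2), each half of an interval carries a fraction between $1/(1+M)$ and $M/(1+M)$ of its mass. Iteration gives

$$(|I|/|J|)^C\lesssim\mu(I)/\mu(J)\lesssim(|I|/|J|)^c\qquad(I\subset J,\ \ \mu=S_\theta,m_\theta,T).\tag{4.1}$$

Suppose $\operatorname{dist}(I,\{0,1\})\ge|I|$, and let $I^\pm$ be the adjacent translates of $I$. The ratio $S_\theta(I^+)/S_\theta(I^-)$ lies in $[M^{-2},M^2]$. Since $G$ is nondecreasing, replacing $\theta_-$ by $\theta_+$ multiplies this ratio by at most $e^{-2(\theta_+-\theta_-)G(I)}$. Hence

$$G(I)\lesssim1\ \text{ for such }I,\qquad |G(x)|\lesssim\log\frac1{x(1-x)} .\tag{4.2}$$

Passing to middle thirds shows that $S_\theta(I)m_\theta(I)\asymp T(I)$ for every interval $I$. In particular, $S(D)m(D)\asymp t$ for $t$-cells with $t\le1$.

If $J$ is a union of $\ell$ consecutive $t$-cells, one of them has length at least $|J|/\ell$. Two applications of (4.1) give

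$$T(J)\lesssim\ell^Ct,\qquad \mu(D)/\mu(D')\lesssim\ell^C\quad\text{for $t$-cells }D,D'\subset J,\tag{4.3}$$

where $\mu$ is length, $S$ or $m$. Thus neighbouring cells are comparable, and $\omega(D)\lesssim1$.

Let $d_t(x,y)$ be the number of steps from $D_t(x)$ to $D_t(y)$. The partitions are nested, so for $t\le u\le 1$ we have $d_t\ge d_u$ and $m(D_u(z))\lesssim(u/t)\,m(D_t(z))$.

Let $|\lambda|\ge1$, $|\arg\lambda|\le3\pi/4$ and $z\in(0,1)$. Let $\phi_z$ solve $d\phi_z^S=\lambda\phi_z\,dm$ on each side of $z$, with $\phi_z(z)=1$ and $\phi_z^S(0)=\phi_z^S(1)=0$. For $\lambda>0$, this is the Laplace transform of the hitting time of $z$. The resolvent density is

$$r(x,z)=\frac{\phi_z(x)}{A_-+A_+},\qquad A_-=\lambda\int_0^z\phi_z\,dm,\qquad A_+=\lambda\int_z^1\phi_z\,dm .$$

**Lemma 4.1** *Put $t=1/|\lambda|$ and $D=D_t(z)$. For $a\in[-1,1]$,*

$$|\phi_z(y)|\lesssim e^{-cd_t(y,z)},\qquad |A_-+e^aA_+|\gtrsim|A_-|+|A_+|\gtrsim|\lambda|\,m(D).$$

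*Moreover, $\int_0^z|\phi_z|\,dm\lesssim\min\{m([0,z]),m(D)\}$, and likewise on $[z,1]$.*

*Proof.* Write $\phi=\phi_z$ and $E(I)=\int_I(|\phi^S|^2dS+|\lambda||\phi|^2dm)$. For $y\ge z$, integration by parts gives

$$\int_y^1|\phi^S|^2dS+\lambda\int_y^1|\phi|^2dm=-\phi^S(y+)\overline{\phi(y)} .$$

In our sector, $|v+\lambda w|\asymp v+|\lambda|w$ for $v,w\ge0$. Hence $E([y,1])\asymp|\phi\phi^S|(y+)$, which also shows that the normalization at $z$ is possible. In particular $E([z,1])\asymp|A_+|$. The same holds on the left. Both $A_\pm$ have the form $v+\lambda w$ with $v,w\ge0$, so $|A_-+e^aA_+|\asymp|A_-|+|A_+|$.

Let $T(I)\asymp t$. Bounding a function by its mean plus its variation, and using Cauchy–Schwarz, gives

$$\sup_I|\phi|^2\lesssim S(I)E(I),\qquad \sup_I|\phi^S|^2\lesssim E(I)/S(I),\tag{4.4}$$

where the second bound requires $I$ to lie on one side of $z$.

We have $|A_+|^2\lesssim E([z,1])/S(D)$. If $D$ is the last $t$-cell, this is Cauchy–Schwarz in the definition of $A_+$. Otherwise it is (4.4) on the interval from $z$ to the end of the next $t$-cell. Therefore $E([z,1])\lesssim1/S(D)$.

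For a $t$-cell $[y,y']$ to the right of $D$, (4.4) gives $E([y,1])\lesssim E([y,y'])$. Hence $E([y',1])\le(1-c)E([y,1])$. Arguing on both sides, a $t$-cell $\ell$ steps from $D$ has energy at most $Ce^{-c\ell}/S(D)$. Now (4.4) and (4.3) give the bound on $\phi$, and summing over $t$-cells gives the integral bounds. Finally,

$$1=|\phi(z)|^2\lesssim S(D)E(D)\lesssim S(D)(|A_-|+|A_+|).\qquad\square$$

We invert Laplace transforms at time $u\le1$ along the boundary $\Gamma_u$ of $\{|\arg\lambda|\le3\pi/4,\ |\lambda|\ge1/u\}$. It satisfies $\int_{\Gamma_u}|e^{\lambda u}||d\lambda|\lesssim1/u$. Since $|r(x,z)|\lesssim S(D_t(z))e^{-cd_t(x,z)}$, we obtain

$$p_u(x,z)\lesssim e^{-cd_u(x,z)}/m(D_u(z)).\tag{4.5}$$

Next we differentiate in $\theta$. If $dF=v\,dS_\theta$ and $dv=w\,dm_\theta$, then

$$dF=e^{2\eta G}v\,dS_{\theta+\eta},\qquad d(e^{2\eta G}v)=w\,dm_{\theta+\eta}+v\,de^{2\eta G}.\tag{4.6}$$

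Take for $F$ the resolvent $R^\theta_\lambda f$ of a bounded function $f$. Then

$$v(z)=\int f(y)\,\phi_z(y)\frac{A_-\mathbf 1_{y>z}-A_+\mathbf 1_{y<z}}{A_-+A_+}\,m(dy),$$

and Lemma 4.1 gives $|v(z)|\lesssim\|f\|_\infty(z(1-z))^c$. By (4.2), $e^{2\eta G}v$ vanishes at both endpoints when $\eta$ is small. Thus (4.6) yields

$$R_\lambda^{\theta+\eta}f(x)-R_\lambda^\theta f(x)=\int r^{\theta+\eta}(x,z)\,v(z)\,de^{2\eta G(z)}.$$

The kernel $r^\theta$ is bounded and continuous in $\theta$. Every positive power of $z(1-z)$ is $dG$-integrable. Dominated convergence therefore gives

$$\partial_\theta P_u^\theta f(x)=2\int dG(z)\,\frac1{2\pi i}\int_{\Gamma_u}e^{\lambda u}\,r(x,z)\,v(z)\,d\lambda.\tag{4.7}$$

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma needs no lower bound on the transition density. It uses instead an inequality for nonnegative functions due to Glaeser (1963).

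**Lemma 4.2** *For all sufficiently small $u$, all $x$, and all $\theta,\theta'\in\Theta$,*

$$\mathsf H^2\big(P_u^\theta(x,\cdot),P_u^{\theta'}(x,\cdot)\big)\lesssim(\theta-\theta')^2\,\Omega_u(x),\qquad \Omega_u(x):=\sum_{u\text{-cells }D}e^{-cd_u(x,D)}\omega(D)^2\lesssim1 .$$

*Proof.* Fix $z$. Let $\pi_a(y)$ be the inverse transform at time $u$ of

$$\phi_z(x)\,\phi_z(y)\,\frac{\mathbf 1_{y<z}+e^a\mathbf 1_{y>z}}{A_-+e^aA_+}.$$

Consider the diffusion obtained by replacing $S,m$ with $e^{-a}S,e^am$ on $(z,1]$. Then $\pi_a$ is the $m$-density of its position at time $u$, started from $x$, on the event that it has visited $z$. Hence $\pi_a\ge0$ and $\pi_0\le p_u(x,\cdot)$. With dots for derivatives in $a$, (4.7) reads

$$\partial_\theta P_u^\theta f(x)=2\iint f(y)\,\dot\pi_0(y)\,m(dy)\,dG(z).$$

Put $V(y)=\sup_{|a|\le1}\max(|\dot\pi_a(y)|,|\ddot\pi_a(y)|)$. Taylor's formula gives $0\le\pi_0-s|\dot\pi_0|+Vs^2/2$ for $s\in[0,1]$. Taking $s=|\dot\pi_0|/V$ shows that $\dot\pi_0^2\le2V\pi_0$.

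Let $\kappa(z)=\min\{m([0,z]),m([z,1]),m(D_u(z))\}/m(D_u(z))$. Differentiating the transform once and twice gives

$$\int V\,dm\lesssim\int_{\Gamma_u}|e^{\lambda u}\phi_z(x)|\,\frac{|A_-|\int_z^1|\phi_z|dm+|A_+|\int_0^z|\phi_z|dm}{(|A_-|+|A_+|)^2}\,|d\lambda| .$$

By Lemma 4.1 with $t=1/|\lambda|$, the fraction is at most $Ct\,\kappa(z)\,m(D_u(z))/m(D_t(z))\lesssim u\kappa(z)$. Thus $\int V\,dm\lesssim e^{-cd_u(x,z)}\kappa(z)$.

Every $u$-cell satisfies $\int_D\sqrt\kappa\,dG\lesssim\omega(D)$. This is immediate for interior cells. For an end cell $[0,\rho]$, the integral is at most $C\sum_{j\ge0}2^{-cj}G([2^{-j-1}\rho,2^{-j}\rho])$, and (A3) applies. Cauchy–Schwarz, first in $y$ and then over cells, now gives

$$|\partial_\theta P_u^\theta f(x)|^2\lesssim\Omega_u(x)\,P_u^\theta f^2(x).$$

Take a finite measurable partition of $[0,1]$, with probabilities $P_j(\theta)$. Choose $f=P_j'/(P_j+\eta)$ on its $j$th set, where $\eta>0$. Then $\sum_j(P_j')^2/(P_j+\eta)\lesssim\Omega_u(x)$. Integrate the derivative of the vector $(\sqrt{P_j+\eta})_j$ in $\theta$, let $\eta\downarrow0$, and take the supremum over partitions. $\square$

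**Lemma 4.3** *The quantile $Q_l(\theta,x)$ is nondecreasing in $\theta$. For $\theta,\theta'\in\Theta$ and $y=Q_l(\theta',x)$,*

$$\partial_\theta P^\theta_\Delta(x,(y,1])\gtrsim\omega(D_\Delta(x)).$$

*Proof.* Let $\psi_-$ and $\psi_+$ solve $d\psi^S=\lambda\psi\,dm$, with the reflecting condition at $0$ and at $1$ respectively. Let $w$ be their Wronskian. For $f=\mathbf 1_{(y,1]}$ we have

$$v(z)=-\psi_-^S(z\wedge y)\,\psi_+^S(z\vee y)/(\lambda w).$$

This is the resolvent density of the classical dual diffusion, which has scale $m$ and speed $S$ and is killed at $0$ and $1$. Denoting its transition density by $p^*$, (4.7) becomes

$$\partial_\theta P^\theta_\Delta(x,(y,1])=2\int dG(z)\int_0^\Delta p_u(x,z)\,p^*_{\Delta-u}(z,y)\,du.\tag{4.8}$$

This is nonnegative for every $y$, which proves monotonicity.

Call $z$ *$K$-interior* if $\operatorname{dist}(z,\{0,1\})\ge|D_\Delta(z)|/K$. We claim that for such $z$, $d_\Delta(x,z)\le K$ and $\Delta/3\le u\le\Delta$,

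$$p_u(x,z)\ge c_K/m(D_\Delta(z)),\qquad p_u^*(x,z)\ge c_K/S(D_\Delta(z)),\tag{4.9}$$

where the second bound also requires $x$ to be $K$-interior. We prove the first. The second follows by exchanging $S$ and $m$.

For the diagonal, kill the process outside the interval $J$ centred at $z$ of length $|D_\Delta(z)|/K$. Write the killed density at $(z,z)$ as $\int e^{-su}\mu(ds)$. The Green function $g_J$ is at most $S(J)$, and $g_J(z,\cdot)\gtrsim S(J)$ on the middle half of $J$. Hence $\mu$ is supported on $s\gtrsim1/T(J)$, and

$$\int s^{-1}d\mu=g_J(z,z)\asymp S(J),\qquad \int s^{-2}d\mu=\int g_J(z,\cdot)^2dm\asymp S(J)T(J).$$

Jensen's inequality for the normalized measure $s^{-2}d\mu$ gives $p_u(z,z)\gtrsim e^{-Cu/T(J)}/m(J)$.

Since $p_u(z,z)$ decreases in $u$, it remains to show that $z$ is reached before $\Delta/3$ with probability at least $c_K$. If $x$ is within $\eta|D_\Delta(x)|$ of an endpoint, the reflecting process reaches that distance in mean time $O(\eta^c\Delta)$. Fixing a small $\eta$ and enlarging $K$, we may assume that $x$ is $K$-interior.

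Divide the segment from $x$ to $z$ into $\ell$ equal steps. Let $I_j$ be the interval centred at the $j$th division point with radius one step. By (A2) and Markov's inequality, with probability at least $c$ the process leaves $I_j$ towards $z$ within time $CT(I_j)$. Moreover,

$$\sum_jT(I_j)\lesssim\max_jS(I_j)\sum_jm(I_j)\le C_K\ell^{-c}\Delta .$$

A large fixed $\ell$ proves (4.9).

By (4.5) and (4.1), there is $K=K(q)$ such that every quantile $y=Q_l(\theta',x)$ is $K$-interior and satisfies $d_\Delta(x,y)\le K$. Restrict (4.8) to $z\in D_\Delta(x)^\circ$ and $u\in[\Delta/3,2\Delta/3]$. Then (4.9) and $S(D)m(D)\asymp\Delta$ give the result. $\square$

Put $\gamma=\min(\alpha,1)>1/2$. The functions in $\mathcal H$ are uniformly $\gamma$-Hölder.

**Lemma 4.4** *The limit $\mathbb P_\beta$ exists and is a weak solution of the reflected equation (1.1). Under it, the law of the sample is within $Cn^{1/2-\gamma}$ in total variation of the Markov chain with kernels $P_\Delta^{\beta(t_i)}$.*

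*Proof.* Freeze $\beta$ on a finite grid $\Pi$ in $[t_i,t_{i+1})$ that contains $t_i$. Let $\Pi_\ell$ retain the first point of $\Pi$ in each dyadic subinterval of length $2^{-\ell}\Delta$. These grids are nested, $\Pi_0=\{t_i\}$, and eventually $\Pi_\ell=\Pi$.

The functions frozen on $\Pi_\ell$ and $\Pi_{\ell+1}$ differ by $O((2^{-\ell}\Delta)^\gamma)$ on each of at most $2^{\ell+1}$ pieces. Uniform bounds on $\mathsf H^2$ add along a Markov chain. By Lemma 4.2, the two kernels from $t_i$ to $t_{i+1}$ are therefore at Hellinger distance $O(2^{\ell/2}(2^{-\ell}\Delta)^\gamma)$. Summing over $\ell$ gives $O(\Delta^\gamma)$.

Consequently, refining the sampling grid changes the law of the sample by $O(\sqrt n\,\Delta^\gamma)$. The processes frozen at mesh $1/j!$ are tight, because their coefficients are bounded. The estimate shows that their laws at rational times converge, and it passes to the limit. The limit solves the reflected equation by continuity of $b$, $\sigma$, $\beta$ and the Skorokhod map. $\square$

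From now on $\beta$ is frozen on the sampling grid. For a ball $B\subset B_{h_0}$, let $\zeta_B$ be the first time at which $|X-x_0|$ equals its radius. For a function $g$ constant on cells, put

$$\langle g\rangle_{B,\theta}=S_\theta(B)\sum_{D\text{ meeting }B}g(D)/S_\theta(D).$$

**Lemma 4.5** *Suppose that $\beta(t)\in[\theta_1,\theta_2]\subset\Theta$ for all $t\ge0$. Start at any time from a point $x\in B'\subset B$, where $B'$ is a ball, and measure time from that start.*

*(a) We have $\mathbb E\zeta_B\lesssim T(B)$ and $\mathbb P(\zeta_B\le t)\lesssim(t+T(B'))/T(B)$. The probability of leaving $B$ before reaching $x_0$ is $O((|B'|/|B|)^c)$.*

*(b) If $0\le g\lesssim1$ is constant on cells, then*

$$\mathbb E\sum_{t_i<\zeta_B}g(X_{t_i})\lesssim1+\max_{j=1,2}\langle g\rangle_{B,\theta_j}.$$

*If also $x=x_0$ and $g$ vanishes outside $\frac23B$, then*

$$\mathbb E\sum_{t_i\le\zeta_B+2\Delta}g(X_{t_i})\gtrsim\min_{j=1,2}\langle g\rangle_{B,\theta_j}.$$

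*Proof.* Let $F_\theta\ge0$ solve $dF_\theta^{S_\theta}=g\,dm_\theta$, with value and scale derivative zero at $x_0$. Let $F^+$ equal $F_{\theta_2}$ to the right of $x_0$ and $F_{\theta_1}$ to the left. Define $F^-$ by the opposite choice.

The last term in (4.6) has the sign of $\eta v$. Itô's formula in natural scale therefore shows that, up to $\zeta_B$,

$$F^+(X_t)-\int_0^tg(X_u)du\ \text{ is a supermartingale},\qquad F^-(X_t)-\int_0^tg(X_u)du\ \text{ is a submartingale}.$$

There is no reflection term when $x_0=0$, because $e^{2\eta G(y)}m_\theta([0,y])\le\max(m_\theta([0,y]),m_{\theta+\eta}([0,y]))\to0$ as $y\downarrow0$. The case $x_0=1$ is symmetric. Likewise, while $X\in(0,1)$, the scale function for $\theta_2$ gives a supermartingale and that for $\theta_1$ a submartingale.

For $g=1$, the functions $F^\pm$ are of order $T(B)$ at the exit points and $O(T(B'))$ on $B'$. Optional stopping gives the first two claims of (a). The scale functions and (4.1) give the third. They also show that, from $x_0$, each exit point has probability at least $c$.

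For general $g$, we have $F_\theta\le S_\theta(B)\int_Bg\,dm_\theta$ on $B$. If $g$ vanishes outside $\frac23B$, the value of $F_\theta$ at an exit point is at least $cS_\theta(B)$ times the integral of $g\,dm_\theta$ on that side. When there are two sides, $G$ is bounded on $B_{h_0}$, so all values of $\theta$ give comparable quantities. Since $m(D)\asymp\Delta/S(D)$, optional stopping proves both bounds in (b) with $\Delta^{-1}\int_0^{\zeta_B}g(X_u)du$ in place of the sums.

To pass to the sums, note that (4.9) gives

$$\mathbb E\Big[\int_{t_i}^{t_{i+1}}g(X_u)du\,\Big|\,\mathcal F_{t_i}\Big]\gtrsim\Delta\,g(X_{t_i}).$$

Conversely, let $u\in[t_i,t_{i+1})$. By (4.5), with probability at least $1/2$ the point $X_{t_{i+1}}$ is within a bounded number of cells of $X_u$. Then (4.9) gives $\mathbb E[g(X_{t_{i+2}})\mid\mathcal F_u]\gtrsim g(X_u)$. Sum the first inequality over $t_i<\zeta_B$ and integrate the second over $u<\zeta_B$. $\square$

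Since $\omega\lesssim1$, we have $N_n(h,\theta)\lesssim1+h/\Delta$. Thus $h_n(\theta)\gtrsim n^{-1/(2\alpha+1)}$, and $\Delta/h_n(\theta)\to0$ uniformly in $\theta$.

### Proof of Theorem 2.1

Write $h=h_n(\theta)$. As $\hat\beta\in\Theta$, we may assume that $h$ is below any fixed threshold depending on $\delta$. All events below are determined by time $O(h)$. We may therefore replace $\beta(t)$ with $\beta(t\wedge\sqrt h)$, whose values lie in $[\theta_1,\theta_2]=[\theta-Ch^{1/4},\theta+Ch^{1/4}]$.

*Step 1: the variation of $\beta$ does not change the information.* Let $B$ be $B_{h/2}$ or $3B_{2h}$, and let $D$ be a cell meeting $B_{2h}$. We claim that

$$S_{\theta_j}(B)/S_{\theta_j}(D)\asymp S_\theta(B)/S_\theta(D),\qquad j=1,2.\tag{4.10}$$

For interior $x_0$ this holds because $G$ is locally bounded. Suppose $x_0=0$, the case $x_0=1$ being symmetric. Write $B_{h/2}=[0,R]$ and let $[0,\rho]$ be the end cell. If $z\in[\rho,R]$ is a power of $2$, then $[\rho,z]$ is a union of cells. By Cauchy–Schwarz,

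$$G([\rho,z])^2\le N_n(h/2,\theta)\,\frac{S_\theta([0,z])}{S_\theta([0,R])}\lesssim h^{-2\alpha}(z/R)^c .$$

Take the largest such $z$ not exceeding $\max(\rho,Rh^{2\alpha/c})$. Then $G([\rho,z])\lesssim1$, and (4.2) gives $G([\rho/2,CR])\lesssim\log(1/h)$. So $(\theta_j-\theta)G$ has bounded oscillation on $[\rho/2,CR]$. Together with doubling, this proves (4.10).

*Step 2: the bandwidth is not too small.* Apply Lemma 4.5 with $B=B_{h/2}$ and $g=\omega^2$. By (4.10), $\mathbb E\sum_{t_i<\zeta_B}\omega_i^2\lesssim h^{-2\alpha}$. Hence

$$\mathbb P(\hat h<\varepsilon h)\lesssim\varepsilon+\Delta/h+\varepsilon^{2\alpha}.$$

Fix $\varepsilon$ so that this probability is at most $\delta/5$ for large $n$.

*Step 3: the blocks are completed in time $O(h)$.* Let $g=\omega^2$ on the cells meeting $B_{2h}$, and $g=0$ elsewhere. Let $B=3B_{2h}$. For large $n$, $g$ vanishes outside $\frac23B$.

A *trial* starts at $x_0$ and ends $2\Delta$ after the exit from $B$. Let $Y$ be the sum of $g(X_{t_i})$ over a trial, and put $N=N_n(2h,\theta)>(2h)^{-2\alpha}$. Lemma 4.5(b) and (4.10) give $\mathbb EY\gtrsim N$. The upper bound in that lemma holds from every starting time and point. Expanding the square and using the Markov property therefore gives $\mathbb EY^2\lesssim N^2$. By the Paley–Zygmund inequality, each trial has $Y\ge ch^{-2\alpha}$ with conditional probability at least $c$.

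After a trial, wait for a time $K_0h$ and start the next trial at the following visit to $x_0$. By Lemma 4.5(a), the path stays in $B_{K_1h}$ during the wait, except with probability $O((K_0+1)/K_1)$. It then reaches $x_0$ or leaves $B_{K_2h}$ in mean time $O(K_2h)$, and the latter has probability $O((K_1/K_2)^c)$. The duration of each cycle, divided by $h$, is thus uniformly tight.

It follows that for any $\ell$ and $K_0$ there is $K'$ with the following property, when $h$ is small. With probability at least $1-\delta/5$, the interval $[0,K'h]$ contains $\ell$ intervals, separated by gaps of at least $K_0h$, on each of which $\sum\omega_i^2\ge ch^{-2\alpha}$.

Taking $\ell=1$ gives a constant $K_0$ with $\mathbb P(\hat h>K_0h)\le\delta/5$. Apply the property again with this $K_0$. When $\varepsilon h\le\hat h\le K_0h$, each block meets at most $C\varepsilon^{-2\alpha}$ of the $\ell$ intervals. The initial segment and each gap meet at most two. Choose $\ell$ accordingly, and let $U$ be the completion time of the blocks. With probability at least $1-3\delta/5$,

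$$\varepsilon h\le\hat h\le K_0h,\qquad U\le K'h .\tag{4.11}$$

*Step 4: the error.* Put $a=K_3\hat h^\alpha$. The event $\{i\in J_j\}$ is $\mathcal F_{t_i}$-measurable. Given $\mathcal F_{\hat h}$, the martingale part of $\Psi_j(\beta+a)$ has variance $O(\hat h^{-2\alpha})$.

On (4.11), the values $\beta\pm a$ lie in $\Theta$ for small $h$. By Lemma 4.3, the compensator of $\Psi_j(\beta+a)$ is then at most

$$-ca\sum_{i\in J_j}\omega_i^2\le-cK_3\hat h^{-\alpha}.$$

The same argument applies to $\beta-a$. For large $K_3$, Chebyshev's inequality shows that, outside a further event of probability $\delta/5$,

$$\Psi_j(\beta+a)<0<\Psi_j(\beta-a),\qquad j=0,\dots,k.\tag{4.12}$$

Choose a rational polynomial $f_0$ of degree at most $k$ with $|f_0-\beta|\le e_0:=LU^\alpha+\Delta$ on $[0,U]$. Each $\Psi_j$ is nonincreasing in its argument, so (4.12) implies $\hat e\le e_0+a+\Delta$.

Compare (2.2) with (4.12). Each block contains a time at which $\hat f-\hat e<\beta+a$, and a time at which $\hat f+\hat e>\beta-a$. By continuity, its time span contains a point $s_j$ with $|\hat f(s_j)-\beta(s_j)|\le\hat e+a$. The points $s_0,\dots,s_k\in[0,U]$ are at least $\hat h$ apart. Lagrange interpolation gives

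$$|\hat f(0)-f_0(0)|\le(k+1)(U/\hat h)^k(\hat e+a+e_0).$$

By (4.11), it follows that $|\hat\beta-\beta(0)|\le Kh^\alpha$. The remaining $\delta/5$ covers the approximation in Lemma 4.4. $\square$

### Proof of Theorem 3.1

Put $h=h_n(\theta)/2$, so that $N_n(h,\theta)\le h^{-2\alpha}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$, has $\chi(0)>0$, and satisfies the Hölder condition with constant $L$. For small $\varepsilon$, both

$$\beta_0\equiv\theta\qquad\text{and}\qquad\beta_1(t)=\theta+(\varepsilon h)^\alpha\chi\big(t/(\varepsilon h)\big)$$

belong to $\mathcal H_n(\theta)$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the frozen samples. Let $\mathsf H_i$ be the Hellinger distance between their transitions from $X_{t_i}$. Lemma 4.2 gives

$$\sum_i\mathsf H_i^2\lesssim(\varepsilon h)^{2\alpha}\sum_{t_i<\varepsilon h}\Omega_\Delta(X_{t_i}).$$

Take $B=\frac12B_h$ and expand $\Omega_\Delta$ inside $\langle\Omega_\Delta\rangle_{B,\theta}$. By (4.3), the terms $\omega(D)^2$ with $D$ meeting $B_h$ contribute $O(N_n(h,\theta))$. Again by (4.3), all other cells are at least $c(h/\Delta)^c$ steps from $B$. They contribute at most $C(h/\Delta)\exp(-c(h/\Delta)^c)\lesssim1$. Lemma 4.5 with $\theta_1=\theta_2=\theta$ now yields

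$$\mathbb P_0\Big(\sum_i\mathsf H_i^2>\eta\Big)\lesssim\varepsilon+\Delta/h+\varepsilon^{2\alpha}/\eta.\tag{4.13}$$

We finish with the standard Hellinger process argument (Jacod and Shiryaev, 2003, Chapter V). Let $\Lambda_i$ be the likelihood ratio of the $i$th transition. Consider the product of the factors $\sqrt{\Lambda_i}/(1-\mathsf H_i^2/2)$, stopped just before $\sum\mathsf H_i^2$ would exceed $\eta\le1$. It is a $\mathbb P_0$-martingale with mean $1$ and second moment at most $e^{2\eta}$.

Choose $\eta$ small and then $\varepsilon$ small. Chebyshev's inequality and (4.13) give $\mathbb P_0(\prod_i\Lambda_i\ge1/2)\ge1/2$ for large $n$. Hence $\mathbb P_0(A)+\mathbb P_1(A^c)\ge1/4$ for every event $A$.

Apply this to $A=\{|\tilde\beta-\theta|\ge\frac12(\varepsilon h)^\alpha\chi(0)\}$. Under one of the two hypotheses, the error is at least $\frac12(\varepsilon h)^\alpha\chi(0)$ with probability at least $1/8$. Lemma 4.4 changes this probability by $o(1)$. $\square$

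### Proof of Corollary 3.2

By the two theorems, consistency is equivalent to $h_n(\theta)\to0$. The integral in the statement equals $\mathcal E(U)=\int_U(dG/dS_\theta)^2dS_\theta$.

Cauchy–Schwarz gives $\omega(D)^2/S_\theta(D)\le\mathcal E(D)$. If $\mathcal E(U)<\infty$ for some $U$, then $N_n(h,\theta)$ is bounded for small $h$ and large $n$. So $h_n(\theta)$ stays away from zero.

Conversely, $\omega(D_\Delta(x))/S_\theta(D_\Delta(x))\to(dG/dS_\theta)(x)$ for almost every $x$. If $\mathcal E(U)=\infty$ for all $U$, Fatou's lemma gives $N_n(h,\theta)\to\infty$ for each $h>0$. Thus $h_n(\theta)\to0$. $\square$

## References

Cheng, Y., Hufnagel, N. and Masuda, H. (2021). *Estimation of ergodic square-root diffusion under high-frequency sampling.* arXiv:2103.15457.

Cherny, A. and Urusov, M. (2006). *On the absolute continuity and singularity of measures on filtered spaces: separating times.* In From Stochastic Calculus to Mathematical Finance. Springer, Berlin.

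Criens, D. and Urusov, M. (2022). *Separating times for one-dimensional diffusions.* arXiv:2211.06042.

Fan, J., Jiang, J., Zhang, C. and Zhou, Z. (2003). *Time-dependent diffusion models for term structure dynamics.* Statistica Sinica, **13:** 965–992.

Glaeser, G. (1963). *Racine carrée d'une fonction différentiable.* Ann. Inst. Fourier, **13:** 203–210.

Gobet, E., Hoffmann, M. and Reiß, M. (2004). *Nonparametric estimation of scalar diffusions based on low frequency data.* Ann. Statist., **32:** 2223–2253.

Itô, K. and McKean, H. P. (1965). *Diffusion processes and their sample paths.* Springer, Berlin.

Jacod, J. and Shiryaev, A. N. (2003). *Limit theorems for stochastic processes*, 2nd ed. Springer, Berlin.

Kai, B., Li, R. and Zou, H. (2010). *Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression.* J. R. Statist. Soc. B, **72:** 49–69.

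Lejay, A. and Mazzonetto, S. (2024). *Maximum likelihood estimator for skew Brownian motion: the convergence rate.* Scand. J. Statist., **51**.

Lejay, A., Mordecki, E. and Torres, S. (2014). *Is a Brownian motion skew?* Scand. J. Statist., **41:** 346–364.

Li Wei (n.d.). *Revealing the limiting characteristics of regional composite quantile regression within diffusion models.*

Ning, B. (2026). *Local asymptotic normality for Cox-Ingersoll-Ross drift parameters under high-frequency sampling and the strict Feller condition.* arXiv:2611.19479.

Wei, C. Z. and Winnicki, J. (1990). *Estimation of the means in the branching process with immigration.* Ann. Statist., **18:** 1757–1773.

Zou, H. and Yuan, M. (2008). *Composite quantile regression and the oracle model selection theory.* Ann. Statist., **36:** 1108–1126.
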